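\documentclass[11pt]{article}
\usepackage{times}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newcommand{\bx}{{\bm{x}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\PR}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Nb}{\mathscr{N}}
\newtheorem{theorem}{Theorem}

\title{A short proof of convergence for level set estimation\\ under input uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the operating conditions under which a product meets its specification is an instance of \emph{level set estimation (LSE)}.
For the case where the conditions cannot be set exactly, Inatsu, Karasuyama, Inoue and Takeuchi gave a randomized algorithm based on a Gaussian process.
They proved that, with probability one, its posterior variances tend to zero and it stops after finitely many evaluations.
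We prove this theorem, under the same assumptions, with two estimates.
While the variance at a point is large, a single observation nearby lowers it by a fixed amount; and all the reductions together cannot exceed the prior variance.
No variance bound for many observations is needed, and neither is the Borel--Cantelli lemma.
We also recover their extensions and their bounds on the number of trials, and improve the latter by a factor equal to the number of candidate points.
\end{abstract}

\section{Introduction}
\emph{Level set estimation (LSE)} is the task of deciding, from few evaluations of an expensive function $f$, at which points of a candidate set $\Omega$ the function exceeds a threshold \citep{bryan2006,gotovos2013}.
In materials inspection or protein design, the point at which $f$ is evaluated may differ at random from the point requested, and a more precise experiment costs more.
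\citet{inatsu2020} treated this situation by mixing random exploration with a version of the acquisition function of \citet{zanette2018}.

Their main theoretical result (their Theorem~2) is that the posterior variance at every candidate point tends to zero almost surely, so that the algorithm terminates.
The difficulty is that a candidate point may never be evaluated, that the observations around it are noisy, and that the inputs are chosen adaptively.
This paper gives a short proof of that theorem.

\paragraph{Related works}
The original proof \citep[Appendix~C]{inatsu2020} begins by inverting a kernel matrix to find the variance after $n$ evaluations at one point.
It passes to $n$ nearby points by continuity of the inverse, and collects such points from $n$ long blocks of trials.
An auxiliary variance, defined through subsets of the data, then gives convergence in probability, and a subsequence argument gives almost sure convergence.

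Parts of this plan have counterparts elsewhere.
For Lipschitz kernels, \citet{lederer2019} bound the posterior variance in terms of the number of inputs in a small ball.
\citet{koepernik2021} show that it vanishes for continuous kernels on metric spaces when the inputs are sufficiently dense.
\citet[Appendix~E]{steinberg2024} combine the one-observation update of the variance with the second Borel--Cantelli lemma, in a setting where the same point can be evaluated repeatedly.
The shortest proof along these lines that we know uses the second Borel--Cantelli lemma to put infinitely many inputs in every ball, and then the folklore comparison of the best linear predictor with the average of $n$ observations in the ball.
It still has two components: a theorem on recurrence, and a variance bound for $n$ observations that improves as $n$ grows.

Our proof has neither component.
It sums expected one-step decreases of a non-negative quantity.
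This device is the classical drift argument \citep{foster1953}, and it underlies the consistency theory of \citet{bect2019} for greedy designs and Gaussian processes with continuous paths.
The update formula that we use is also standard.
What we add is the remark that this formula, together with the expansion of the variance of a difference, gives a uniform decrease from one \emph{inexact} evaluation, and that this is enough for the whole theorem.

\paragraph{Idea of the proof}
If $\bs$ is close to $\bx$, then $f(\bx)-f(\bs)$ has small prior variance, and so it has small posterior variance whatever the data.
As long as $f(\bx)$ has large posterior variance, its posterior covariance with $f(\bs)$ must therefore be large, and an observation at $\bs$ removes a fixed amount of variance at $\bx$.
Trial $t$ supplies such an observation with probability at least a constant times the exploration probability $p_t$.
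There is only a finite amount of variance to remove, whereas $\sum_t p_t=\infty$.

\paragraph{Contributions}
The paper provides:
\begin{itemize}
\item A short, self-contained proof of Theorem~2 of \citet{inatsu2020}, with no added assumption (Theorem~\ref{thm:main} and Appendix~\ref{app:main}).
\item Proofs of their other convergence results, Theorems~3--7, with the number of blocks of trials divided by $|\Omega|$ (Theorems~\ref{thm:finite} and~\ref{thm:ext}). For the bounds on the number of trials we keep their argument and only use the blocks more economically.
\end{itemize}

\section{Preliminaries}
Throughout, $f$ is an unknown real function on $D\subset\mathbb{R}^d$, the candidate set $\Omega\subset D$ is finite, and $h\in\mathbb{R}$ is the threshold.
The learner requests a point $\bx\in\Omega$ at one of the costs $c_1,\ldots,c_m$.
It receives a draw $\bs$ of a $D$-valued random variable $\bm{S}(\bx,c_i)$, together with $y=f(\bs)+\varrho$, where $\varrho\sim\mathcal{N}(0,\sigma^2)$ is independent noise and $\sigma^2>0$.
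We write $\Nb(\bx;\eta)=\{\bs\in D\mid\|\bs-\bx\|<\eta\}$.

\subsection{Gaussian process}
The model for $f$ is a centered Gaussian process with covariance kernel $k$.
Given $(\bs_1,y_1),\ldots,(\bs_t,y_t)$, its posterior mean, covariance and variance are
\begin{equation}\label{eq:post}
\begin{gathered}
\mu_t(\bx)=\bm{k}_t(\bx)^\top\bm{C}_t^{-1}\bm{y}_t,\qquad
k_t(\bx,\bx')=k(\bx,\bx')-\bm{k}_t(\bx)^\top\bm{C}_t^{-1}\bm{k}_t(\bx'),\\
\sigma_t^2(\bx)=k_t(\bx,\bx)\in[0,k(\bx,\bx)].
\end{gathered}
\end{equation}
Here $\bm{k}_t(\bx)=(k(\bs_j,\bx))_{j}$, $\bm{y}_t=(y_j)_{j}$, $\bm{K}_t=(k(\bs_i,\bs_j))_{i,j}$, and $\bm{C}_t=\bm{K}_t+\sigma^2\bm{I}$ is positive definite.
Initial data, if any, are included in these arrays, and the index $0$ refers to the posterior given the initial data.

We need two textbook facts.
The first is the formula for conditioning a Gaussian variable on one more observation (see, e.g., \citealp[Appendix~F]{chowdhury2017}):
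\begin{equation}\label{eq:update}
\sigma_{t-1}^2(\bx)-\sigma_t^2(\bx)=\frac{k_{t-1}(\bx,\bs_t)^2}{\sigma_{t-1}^2(\bs_t)+\sigma^2}\ \ge 0 .
\end{equation}
The second is that the posterior variance of $f(\bx)-f(\bs)$ is at most its prior variance:
\begin{equation}\label{eq:diff}
\sigma_t^2(\bx)-2k_t(\bx,\bs)+\sigma_t^2(\bs)\ \le\ k(\bx,\bx)-2k(\bx,\bs)+k(\bs,\bs).
\end{equation}
Indeed, by \eqref{eq:post} the right side exceeds the left by $\bm{b}^\top\bm{C}_t^{-1}\bm{b}\ge0$, where $\bm{b}=\bm{k}_t(\bx)-\bm{k}_t(\bs)$.
Both facts are algebraic and hold for every sequence of inputs.
Hence they hold along every run of an adaptive algorithm, whatever the true $f$ is.

\section{The algorithm}
This section recalls Algorithm~1 of \citet{inatsu2020}.

\subsection{Credible interval and LSE}
Fix $\beta>0$ and $\epsilon>0$.
After $t$ trials, the points classified as high and as low are
\begin{align*}
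H_t&=\{\bx\in\Omega\mid\mu_t(\bx)-\beta^{1/2}\sigma_t(\bx)>h-\epsilon\},\\
L_t&=\{\bx\in\Omega\mid\mu_t(\bx)+\beta^{1/2}\sigma_t(\bx)<h+\epsilon\}.
\end{align*}
The algorithm is complete after $\tau=\inf\{t\ge0\mid H_t\cup L_t=\Omega\}$ trials.
If $\bx$ is in neither set, its credible interval $\mu_t(\bx)\pm\beta^{1/2}\sigma_t(\bx)$ covers $[h-\epsilon,h+\epsilon]$.
Therefore
\begin{equation}\label{eq:stop}
\max_{\bx\in\Omega}\sigma_t^2(\bx)<\epsilon^2/\beta\quad\Longrightarrow\quad\tau\le t .
\end{equation}
As in the original paper, statements about $t\to\infty$ refer to the process that goes on sampling after time $\tau$.

\subsection{The randomized strategy}
Fix $p_1,p_2,\ldots\in[0,1]$, and $\kappa_1,\ldots,\kappa_m>0$ with $|\Omega|\sum_i\kappa_i=1$.
With probability $p_t$, trial $t$ requests a random pair, each $(\bx,c_i)$ having probability $\kappa_i$.
Otherwise it requests a maximizer of an acquisition function computed from the past data; the form of this function plays no role below.
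These random choices, and the draw of the input $\bs_t$, use fresh randomness.
So if $\mathcal{F}_{t}$ denotes the history up to the end of trial $t$, then for every Borel set $B\subset D$,
\begin{equation}\label{eq:explore}
\PR(\bs_t\in B\mid\mathcal{F}_{t-1})\ge p_t\,\pi(B),\qquad
\pi(B)\equiv\sum_{\bx'\in\Omega}\sum_{i=1}^m\kappa_i\,\PR(\bm{S}(\bx',c_i)\in B).
\end{equation}

\section{Extensions}
\citet{inatsu2020} also study two variants.

\subsection{Cost-dependent error variances}\label{sub:noise}
In their Algorithm~2, each request also selects one of finitely many positive noise variances, the largest of which we call $\tilde\sigma^2$.
In $\bm{C}_t$, the matrix $\sigma^2\bm{I}$ becomes the diagonal matrix of the selected variances.
A random request takes point $\bx$, cost $c_i$ and the $j$th variance with probability $\kappa_{i,j}>0$.

\subsection{Unknown input distributions}\label{sub:unknown}
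If the laws of the $\bm{S}(\bx,c_i)$ are not known, the acquisition function is computed from estimates or guesses, which need not approach the truth.
In this case $\pi$, and condition {\sf (A2)} below, still refer to the true laws.

\section{Theoretical results}
The assumptions are exactly those of \citet{inatsu2020}:
\begin{description}
\item[(A1)] $\sum_{t=1}^\infty p_t=\infty$.
\item[(A2)] Each ball $\Nb(\bx;\eta)$ with $\bx\in\Omega$ and $\eta>0$ has positive probability under some $\bm{S}(\bx',c_i)$ with $\bx'\in\Omega$. Equivalently, $\pi(\Nb(\bx;\eta))>0$.
\item[(A3)] Each $(\bx,\bx)$ with $\bx\in\Omega$ is a continuity point of $k$.
\end{description}
Their main theorem reads as follows.

\begin{theorem}[{\citealp[Theorem~2]{inatsu2020}}]\label{thm:main}
Let $h\in\mathbb{R}$, $\epsilon>0$ and $\beta>0$.
Under {\sf (A1)--(A3)}, with probability one, $\sigma_t^2(\bx)\to0$ for every $\bx\in\Omega$, and $\tau<\infty$.
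\end{theorem}

Appendix~\ref{app:main} contains the new proof.

We turn to bounds on $\tau$, keeping the original constants.
Let $T^\ast$ be the least integer greater than $2\beta\sigma^2/\epsilon^2$.
For $\ba\in D^{T^\ast}$, let $\varsigma^2_{\ba}(\bx)$ be the posterior variance at $\bx$ when the only inputs are the entries of $\ba$.
Write $\varsigma^2_{T^\ast}(\bx)$ for the case $\ba=(\bx,\ldots,\bx)$.
Take any $\nu>0$ such that
\begin{equation}\label{eq:nu}
|\varsigma^2_{\ba}(\bx)-\varsigma^2_{T^\ast}(\bx)|<\frac{\epsilon^2}{2\beta}
\qquad\text{for all }\bx\in\Omega\text{ and }\ba\in\Nb(\bx;\nu)^{T^\ast},
\end{equation}
and put $\tilde p^\ast=\min_{\bx\in\Omega}\pi(\Nb(\bx;\nu))$.
Given $\delta\in(0,1)$, take any integers $0=N_0<N_1<\cdots$ such that
\begin{equation}\label{eq:blocks}
\prod_{t=N_{j-1}+1}^{N_j}(1-p_t\tilde p^\ast)<\frac{\delta}{|\Omega|T^\ast}\qquad\text{for all }j\ge1 .
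\end{equation}

\begin{theorem}\label{thm:finite}
Under {\sf (A1)--(A3)}, such $\nu$ and $N_j$ exist, $\tilde p^\ast>0$, and $\PR(\tau\le N_{T^\ast})\ge1-\delta$.
If in addition $p_t\ge p^\ast\in(0,1)$ for all $t$, then $\PR(\tau\le rT^\ast)\ge1-\delta$, where $r$ is the least integer with
\[
r>\frac{\log(|\Omega|T^\ast/\delta)}{-\log(1-p^\ast\tilde p^\ast)} .
\]
\end{theorem}

This implies Theorems~3 and~4 of \citet{inatsu2020}, whose bounds are $N_{|\Omega|T^\ast}$ and $r|\Omega|T^\ast$.
The last statement implies their Theorems~5--7.

\begin{theorem}\label{thm:ext}
Theorems~\ref{thm:main} and~\ref{thm:finite} remain true in the setting of Subsection~\ref{sub:noise}, with $T^\ast$ and $\varsigma^2$ computed from the noise variance $\tilde\sigma^2$ and with $\kappa_i=\sum_j\kappa_{i,j}$.
For either noise model, they remain true in the setting of Subsection~\ref{sub:unknown}.
\end{theorem}

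Both theorems are proved in Appendix~\ref{app:rest}.

\section{Conclusion}
The convergence of randomized LSE under input uncertainty follows from the effect of a single observation and a telescoping sum.
The only property of the sampling rule that enters is \eqref{eq:explore}.
The proof therefore applies unchanged to any acquisition function that is mixed with random exploration in this way.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $\bx\in\Omega$ and $a>0$.
By \eqref{eq:update}, $v_t\equiv\sigma_t^2(\bx)$ decreases to a limit $v_\infty\ge0$.
By {\sf (A3)}, there is a ball $B=\Nb(\bx;\eta)$ such that the right side of \eqref{eq:diff} is at most $a$ for all $\bs\in B$.

Suppose that $v_{t-1}\ge2a$ and $\bs_t\in B$, and put $z=a+\sigma_{t-1}^2(\bs_t)\ge a$.
Then \eqref{eq:diff} gives $2k_{t-1}(\bx,\bs_t)\ge v_{t-1}+\sigma_{t-1}^2(\bs_t)-a\ge z$, so \eqref{eq:update} gives
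\begin{equation}\label{eq:drop}
v_{t-1}-v_t\ \ge\ \frac z4\cdot\frac{z}{z+\sigma^2}\ \ge\ \frac a4\cdot\frac{a}{a+\sigma^2}\ \equiv\ \gamma .
\end{equation}
The event $\{v_{t-1}\ge2a\}$ belongs to $\mathcal{F}_{t-1}$ and contains $\{v_\infty\ge2a\}$.
Hence, by \eqref{eq:drop} and \eqref{eq:explore}, for every $n$,
\begin{align*}
k(\bx,\bx)\ \ge\ \sum_{t=1}^n\E[v_{t-1}-v_t]
&\ \ge\ \gamma\sum_{t=1}^n\PR(v_{t-1}\ge2a,\ \bs_t\in B)\\
&\ \ge\ \gamma\,\pi(B)\,\PR(v_\infty\ge2a)\sum_{t=1}^np_t .
\end{align*}
Since $\gamma\,\pi(B)>0$ by {\sf (A2)} and $\sum_tp_t=\infty$ by {\sf (A1)}, this forces $\PR(v_\infty\ge2a)=0$.
As $a>0$ was arbitrary, $v_\infty=0$ almost surely.
Finally, $\Omega$ is finite, so almost surely $\max_{\bx\in\Omega}\sigma_t^2(\bx)\to0$, and then $\tau<\infty$ by \eqref{eq:stop}.
\end{proof}

\section{Proofs of Theorems \ref{thm:finite} and \ref{thm:ext}}\label{app:rest}
The first proof follows \citet[Appendix~D]{inatsu2020}, except that the same $T^\ast$ blocks of trials serve all the candidate points.

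\begin{proof}[Proof of Theorem \ref{thm:finite}]
As $\ba\to(\bx,\ldots,\bx)$, every kernel value in the formula for $\varsigma^2_{\ba}(\bx)$ tends to $k(\bx,\bx)$ by {\sf (A3)}.
Since matrix inversion is continuous and $\Omega$ is finite, $\nu$ exists.
Next, $\tilde p^\ast>0$ by {\sf (A2)}.
The $N_j$ exist by {\sf (A1)}, because $1-p_t\tilde p^\ast\le e^{-p_t\tilde p^\ast}$.

By \eqref{eq:update}, an observation at $\bx$ itself changes the variance there from $v$ to $v\sigma^2/(v+\sigma^2)$.
By induction,
\[
\varsigma^2_{T^\ast}(\bx)=\frac{k(\bx,\bx)\sigma^2}{T^\ast k(\bx,\bx)+\sigma^2}\le\frac{\sigma^2}{T^\ast}<\frac{\epsilon^2}{2\beta}.
\]
The posterior variance does not depend on the order of the inputs, and further inputs do not increase it.
So by \eqref{eq:nu}, $\sigma_t^2(\bx)<\epsilon^2/\beta$ once $T^\ast$ of the inputs $\bs_1,\ldots,\bs_t$ lie in $\Nb(\bx;\nu)$.

Fix $\bx\in\Omega$ and $1\le j\le T^\ast$.
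By \eqref{eq:explore} and successive conditioning, the probability that no $\bs_t$ with $N_{j-1}<t\le N_j$ lies in $\Nb(\bx;\nu)$ is at most the product in \eqref{eq:blocks}.
There are $|\Omega|T^\ast$ pairs $(\bx,j)$.
Thus, with probability at least $1-\delta$, each of the first $T^\ast$ blocks puts an input in each of the balls, and then $\tau\le N_{T^\ast}$ by \eqref{eq:stop}.
If $p_t\ge p^\ast$ for all $t$, then $N_j=jr$ satisfies \eqref{eq:blocks}, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
In the setting of Subsection~\ref{sub:noise}, $\bm{C}_t\preceq\bm{K}_t+\tilde\sigma^2\bm{I}$, and inversion reverses this order.
By \eqref{eq:post}, $\sigma_t^2(\bx)$ is then at most the variance computed from the same inputs with constant noise variance $\tilde\sigma^2$.
The inputs satisfy \eqref{eq:explore} with $\kappa_i=\sum_j\kappa_{i,j}$.
Hence the two preceding proofs bound this larger variance, and \eqref{eq:stop} gives the claims about $\tau$.

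In the setting of Subsection~\ref{sub:unknown}, only the acquisition function changes.
Inequality \eqref{eq:explore} is unaffected, and so are the proofs.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bect et~al.(2019)]{bect2019}
Bect, J., Bachoc, F., and Ginsbourger, D. (2019).
\newblock A supermartingale approach to Gaussian process based sequential design of experiments.
\newblock {\em Bernoulli}, 25(4A):2883--2919. arXiv:1608.01118.

\bibitem[Bryan et~al.(2006)]{bryan2006}
Bryan, B., Nichol, R.~C., Genovese, C.~R., Schneider, J., Miller, C.~J., and Wasserman, L. (2006).
\newblock Active learning for identifying function threshold boundaries.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 163--170.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury2017}
Chowdhury, S.~R. and Gopalan, A. (2017).
\newblock On kernelized multi-armed bandits.
\newblock In {\em International Conference on Machine Learning}, pages 844--853.

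\bibitem[Foster(1953)]{foster1953}
Foster, F.~G. (1953).
\newblock On the stochastic matrices associated with certain queuing processes.
\newblock {\em Annals of Mathematical Statistics}, 24(3):355--360.

\bibitem[Gotovos et~al.(2013)]{gotovos2013}
Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013).
\newblock Active learning for level set estimation.
\newblock In {\em International Joint Conference on Artificial Intelligence}, pages 1344--1350.

\bibitem[Inatsu et~al.(2020)]{inatsu2020}
Inatsu, Y., Karasuyama, M., Inoue, K., and Takeuchi, I. (2020).
\newblock Active learning for level set estimation under input uncertainty and its extensions.
\newblock {\em Neural Computation}, 32(12):2486--2531. arXiv:1909.06064.

\bibitem[Koepernik and Pfaff(2021)]{koepernik2021}
Koepernik, P. and Pfaff, F. (2021).
\newblock Consistency of Gaussian process regression in metric spaces.
\newblock {\em Journal of Machine Learning Research}, 22(244):1--27.

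\bibitem[Lederer et~al.(2019)]{lederer2019}
Lederer, A., Umlauft, J., and Hirche, S. (2019).
\newblock Posterior variance analysis of Gaussian processes with application to average learning curves.
\newblock arXiv:1906.01404.

\bibitem[Steinberg et~al.(2024)]{steinberg2024}
Steinberg, D.~M., Oliveira, R., Ong, C.~S., and Bonilla, E.~V. (2024).
\newblock Variational search distributions.
\newblock arXiv:2409.06142.

\bibitem[Zanette et~al.(2018)]{zanette2018}
Zanette, A., Zhang, J., and Kochenderfer, M.~J. (2018).
\newblock Robust super-level set estimation using Gaussian processes.
\newblock In {\em Joint European Conference on Machine Learning and Knowledge Discovery in Databases}, pages 276--291.

\end{thebibliography}

\end{document}
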